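\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\HB}{\hfill$\Box$\medskip}

\title{Every stable citation index can be almost optimally\\ manipulated by additive merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Keijzer and Apt asked for a citation index that is computationally hard to manipulate by merging articles. We answer this question for \emph{stable} indices: monotone functions of the citation counts that change little when the citation curve is slightly stretched. When the citations of merged articles add up, a single algorithm gives a polynomial time approximation scheme for every stable index, using the index only as a black box. For indices of bounded degree, a quantitative form of stability, the black-box cost of a $(1+\eps)$-approximation on $N$ citations is $(2+\eps^2N)^{\Theta(1/\eps)}$, for all small $\eps\ge N^{-1/2}$. When a citing article counts only once per merged article, indices of bounded degree can be approximated within a constant factor in randomized polynomial time, but some have no approximation scheme unless $\mathsf P=\mathsf{NP}$.
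\end{abstract}

\section{Introduction}

Hirsch's \emph{H-index}~\cite{Hir} of a researcher is the largest $h$ for which $h$ of her articles have at least $h$ citations each. Google Scholar reports this number, and also lets the researcher merge entries of her publication list. De Keijzer and Apt~\cite{KA} studied the resulting opportunity for manipulation, in the model where a merged article receives the sum of the citations of its parts. They proved that an improvement of the H-index can be found in polynomial time whenever one exists, while finding the best improvement is strongly $\mathsf{NP}$-hard. They concluded that one should look for a different measure, one protected by computational difficulty in the way that some voting rules are.

Subsequent work examined particular indices. Van Bevern et al.~\cite{Bev} studied the H-index under restrictions on the merges and under other ways of counting citations, including the \emph{union count}, which they found Google Scholar to use. Undoing merges is the subject of~\cite{Bev2}. Pavlou and Elkind~\cite{PE} treated the $g$-index and the i10-index, and Yang~\cite{Yang} the CD index, which depends on the whole citation graph. To our knowledge, no earlier result limits what can be gained by designing a new index.

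The analogy with voting gives some reason for hope, since small modifications can make a voting rule hard to manipulate~\cite{CS03}, even in a cryptographic sense~\cite{EL}. On the other side, merging resembles assigning jobs to machines, where approximation schemes are known for many objectives. These include sums, minima and maxima of a well-behaved function of the loads~\cite{AE,ES}, and the minimization of symmetric norms~\cite{IS}. But the designer of an index need not choose one of these forms, and may deliberately build a hard problem into it.

We therefore treat the index as part of the input, and ask two questions.
\begin{itemize}
\item Can a well-behaved index make it hard to find almost optimal merges?
\item How long can such an index hide every improvement, when one by a given percentage exists?
\end{itemize}

\section{Three results}

A \emph{profile} $x$ is a nonempty finite multiset of positive integers, the citation counts of the articles. We list them as $x_1\ge x_2\ge\cdots$, put $x_i=0$ for $i>|x|$, and write $\sum x$ for their sum. An \emph{outcome} of $x$ is a profile $y$ obtained by partitioning $x$ into groups and replacing each group by its sum. This takes $|x|-|y|$ merges. For example, three merges turn $\{6,3,3,2,2,1,1\}$ into $\{6,4,4,4\}$. Our algorithms output each outcome together with its partition.

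The \emph{diagram} of $x$ is the region under its citation curve,
\[
D(x)=\bigcup_i\,(0,i]\times(0,x_i].
\]
For $\lambda\ge1$ we write $y\preceq_\lambda z$ if $D(y)\subseteq\lambda D(z)$. Equivalently, $y_{\lceil r\rceil}\le\lambda z_{\lceil r/\lambda\rceil}$ for all real $r>0$. Note that $x\preceq_\lambda y\preceq_\mu z$ implies $x\preceq_{\lambda\mu}z$.

An \emph{index} is a function $f$ from profiles to nonnegative reals. We call it \emph{stable} if for every $\delta>0$ there is a $\lambda>1$ such that
\[
y\preceq_\lambda z\quad\Longrightarrow\quad f(y)\le(1+\delta)f(z).
\]
In words, additional articles and citations never lower the index, and a small percentage more of each raises it by only a small percentage. We say that $f$ has \emph{degree} $d$ if $y\preceq_\lambda z$ implies $f(y)\le\lambda^df(z)$ for all $\lambda\ge1$. Such an index is stable.

The H-index is the side of the largest square $(0,h]^2$ in the diagram, so it has degree $1$. The Euclidean index $(\sum_ix_i^2)^{1/2}$ of~\cite{PR} has degree $3/2$, and both $\sum x$ and $\max_i ix_i$ have degree $2$. The i10-index, which counts the articles with at least ten citations, is stable, because it satisfies $f(y)\le\lambda f(z)$ whenever $y\preceq_\lambda z$ and $\lambda<10/9$. The $g$-index, the largest $g$ with $x_1+\dots+x_g\ge g^2$, is stable as well. Indeed, if $y$ has $g$-index $g$, then $D(z)$ has area at least $g^2/\lambda^2$ over $(0,g/\lambda]$. So $z$ has $g$-index at least $\lfloor g/\lambda\rfloor$, and by integrality at least $g$ when $g^2/\lambda^2>g^2-1$. Finite sums, products, minima and maxima of stable indices are stable.

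Given a profile $x$ and a black box that evaluates $f$, we consider the following problems.

\paragraph{Approximation problem} Find an outcome $z$ of $x$ such that $f(y)\le(1+\delta)f(z)$ for all outcomes $y$ of $x$.

\paragraph{Improvement problem} Find an outcome $z$ of $x$ with $f(z)>f(x)$, if there is one.

\medskip
The first result says that a manipulator can prepare a short list of candidates before she is told the index.

\begin{theorem}\label{thm:one}
There is a deterministic algorithm that, given $\eps\in(0,1]$ and a profile $x$ with $n\ge2$ articles and $N=\sum x$ citations, lists outcomes of $x$ with the following property. For every outcome $y$ of $x$, some listed $z$ satisfies $y\preceq_{1+\eps}z$ and takes no more merges than $y$. The running time is at most
\[
\min\Big\{(2+\eps^2N)^{O(1/\eps)},\ \ n^{O(\eps^{-1}\log(2/\eps))}(\log N)^{O(1)}\Big\}.
\]
Hence, for every stable index and every fixed $\delta>0$, the approximation problem can be solved with polynomially many steps and evaluations of the index, even if the counts are written in binary.
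\end{theorem}

In particular, the improvement problem for a stable index is easy whenever a gain of some fixed percentage is available.

The second result constructs indices that offer all the resistance allowed by the first time bound. Let $W$ be a set of pairs of binary words of equal length. Call $w$ a \emph{witness} for $u$ if $(u,w)\in W$.

\begin{theorem}\label{thm:two}
There is a constant $\eps_0>0$, and for every $W$ an index $f_W$ of degree $4$, computable in polynomial time given a membership test for $W$, such that the following holds. For all $0<\eps\le\eps_0$ and $N\ge\eps^{-2}$ there are a length $m=\Theta(\eps^{-1}\log(2+\eps^2N))$ and profiles $x(u)$, $u\in\{0,1\}^m$, that have at most $N$ citations and do not depend on $W$, such that:
\begin{enumerate}
\item[(a)] a witness for $u$ can be converted into an outcome $z$ of $x(u)$ with $f_W(z)\ge(1+\eps)f_W(x(u))$;
\item[(b)] any outcome $z$ of $x(u)$ with $f_W(z)>f_W(x(u))$ can be converted into a witness for $u$.
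\end{enumerate}
Computing $x(u)$ and both conversions take time polynomial in $N$. Moreover,
\begin{enumerate}
\item[(c)] suppose a randomized algorithm solves the improvement problem with probability at least $1/2$, for every black-box index of degree $4$ and every profile with at most $N$ citations on which a gain by a factor $1+\eps$ is possible. Then it makes $(2+\eps^2N)^{\Omega(1/\eps)}$ evaluations in the worst case.
\end{enumerate}
\end{theorem}

Since $f_W^{d/4}$ has degree $d$, the two theorems together show the following. For each fixed degree $d>0$ and all sufficiently small $\delta\ge N^{-1/2}$, the black-box complexity of the approximation problem is
\[
(2+\delta^2N)^{\Theta(1/\delta)}.
\]
This is $N^{\Theta(1/\delta)}$ for fixed $\delta$ and large $N$. At $\delta=N^{-1/2}$ it becomes $2^{\Theta(\sqrt N)}$, the order of the number of all profiles with $N$ citations. Monotonicity alone would give no approximation scheme, because a high power of $f_W$ has the same improving outcomes and an arbitrarily large gain.

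Theorem~\ref{thm:two} also yields explicit indices. If $W$ pairs formulas with their satisfying assignments, both padded, then deciding whether $f_W$ can be improved is strongly $\mathsf{NP}$-complete. Suppose next that $F$ is a length-preserving polynomial time function, and that inverting it on half of the $m$-bit inputs requires circuits of size $2^{\Omega(m)}$. For $W=\{(F(w),w)\}$ and small $\eps$, improving the random profile $x(F(w))$ with probability $1/2$ then takes time $(2+\eps^2N)^{\Omega(1/\eps)}$. These indices mark the limit of what is possible; we do not propose them for use.

The third result concerns the union count of~\cite{Bev}. An article is now given as the nonempty set of articles citing it, and the count of a group is the size of the union of its members.

\begin{theorem}\label{thm:three}
Under the union count, a randomized polynomial time algorithm lists outcomes such that, with probability at least $1/2$, every outcome $y$ satisfies $y\preceq_\Lambda z$ for some listed $z$. Here $\Lambda$ is an absolute constant. Hence every index of degree $d$ can be approximated within a factor $\Lambda^d$. On the other hand, there is a polynomial time computable index of degree $2$ that is $\mathsf{NP}$-hard to approximate within any constant factor below $16/15$.
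\end{theorem}

So, among indices of bounded degree, the gain that can be hidden from an efficient manipulator is governed by the rules for merging. With the sum count it is less than any fixed percentage, and with the union count it is at most a constant factor.

\section{Proofs of the theorems}

For a function $\psi$ on the positive reals let $\psi[x]=\sum_{i\le|x|}\psi(x_i)$. The first two proofs use the following observation:
\begin{equation}\label{eq:sub}
\text{if $\psi(s)/s$ is nonincreasing and $y$ is an outcome of $x$, then }\psi[y]\le\psi[x].
\end{equation}
Indeed, a group $G$ with sum $s$ has $\psi(s)=\sum_{a\in G}a\psi(s)/s\le\sum_{a\in G}\psi(a)$. By the \emph{rectangle} $(r,v)$ we mean $(0,r]\times(0,v]$.

\bigskip\noindent
\textbf{Proof of Theorem~\ref{thm:one}}.
Let $K=\lceil16/\eps\rceil$. We first show how to nearly reach a given target profile, and then give two small families of targets, one for each time bound.

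The number of multisets of integers from $[1,k]$ with sum at most $N$ is at most
\begin{equation}\label{eq:count}
e^{\theta N}\prod_{a=1}^k\frac1{1-e^{-\theta a}}
\le e^{\theta N}\prod_{a=1}^k\Big(1+\frac1{\theta a}\Big)
\le\frac{e^k(k+N/k)^k}{k!}
\le\big(e^2(1+N/k^2)\big)^k=:B(k),
\end{equation}
where $\theta=k/N$. Each of $B(K)$, $B(2K)$ and $N$ is at most $(2+\eps^2N)^{O(1/\eps)}$.

Reaching a single target is the covering problem for related machines, which has an approximation scheme~\cite{AE}. We need the specific time bound below. The proof passes through the scales one at a time, as in~\cite{ES}, and pairs numbers of equal parity, as in~\cite{BDJR}.

\begin{lemma}\label{lem:reach}
There is an algorithm that takes $x$ and a profile $t$ with $|t|\le n$, runs in time polynomial in $n$, $\log N$ and $\min\{B(2K),(n+1)^{2K}\}$, and has the following property. If $t\preceq_1y$ for an outcome $y$ of $x$, then it returns an outcome $z$ with $|z|\ge|y|$ and $z_i\ge(1-4/K)t_i$ for all $i$.
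\end{lemma}

\noindent\emph{Proof}.
Let the \emph{level} $\ell(s)$ of a number $s$ be the least integer $j\ge0$ with $s\le K2^j$. If $\ell(s)\ge1$, then $2^{\ell(s)}<2s/K$.

A \emph{state} is a triple $(j,i,A)$. Here $0\le j\le\ell(N)$, the number $i\le|t|$ counts the entries of $t$ still to be served, and $A$ is a multiset of at most $n$ integers from $[1,2K]$, called \emph{pieces}, with sum at most $N$. Initially $j=0$, $i=|t|$, and $A$ consists of the articles of level $0$. There are three kinds of moves.
\begin{itemize}
\item \emph{Merge}: replace two pieces by their sum, if it is at most $2K$.
\item \emph{Serve}: remove a piece $a$ with $2^ja\ge(1-4/K)t_i$, and decrease $i$ by one.
\item \emph{Advance}: replace each piece $a$ by $\lfloor a/2\rfloor$, dropping zeros; insert the piece $\lfloor s/2^{j+1}\rfloor$ for each article $s$ of level $j+1$; increase $j$ by one.
\end{itemize}
The algorithm finds a path to a state with $i=0$ that has the fewest merge moves, if there is a path at all. By \eqref{eq:count}, this takes the stated time.

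Along any path, each piece $a$ stands for a set of articles with sum at least $2^ja$, and these sets are disjoint. So performing the merges of the path on the articles gives an outcome $z$ with $z_i\ge(1-4/K)t_i$ for all $i$.

It remains to exhibit a path with at most $n-|y|$ merges. Let $G_1,\dots,G_{|t|}$ be the groups that give $y_1,\dots,y_{|t|}$. We merge only pieces that belong to the same $G_i$, which guarantees the bound on the merges. At each level $j<\ell(y_i)$, merge the odd pieces of $G_i$ in pairs, so that at most one odd piece remains. By induction, all pieces are at most $K$ when a level is entered, and at most $2K$ after the pairing. At level $\ell(y_i)$ all articles of $G_i$ have been inserted, and we merge all its pieces into one, which is at most $y_i/2^{\ell(y_i)}\le K$.

Inserting an article $s$ loses at most $2s/K$ citations to rounding. Advancing from level $j$ loses at most $2^j$ citations of $G_i$, and $\sum_{j<\ell(y_i)}2^j\le2y_i/K$. So the final piece represents at least $(1-4/K)y_i$ citations and can serve $t_i$. As $\ell(y_{|t|})\le\dots\le\ell(y_1)$, the groups can be served in the required order.
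\HB

Let $\Gamma$ be the \emph{grid} $g_1=1$, $g_{k+1}=\lfloor(1+1/K)g_k\rfloor+1$. We have $(1+1/K)g_k<g_{k+1}\le2g_k$. Rounding a positive integer down to $\Gamma$ divides it by at most $1+1/K$.

\begin{lemma}\label{lem:unary}
In time $(2+\eps^2N)^{O(1/\eps)}$ one can list profiles such that every outcome $y$ of $x$ satisfies $t\preceq_1y\preceq_{1+1/K}t$ for some listed $t$.
\end{lemma}

\noindent\emph{Proof}.
List all diagrams of area at most $N$ that are unions of rectangles $(r,v)$ with $r,v\in\Gamma$. Rounding down both sides of each rectangle $(i,y_i)$ gives the required $t$.

To count these diagrams, divide their maximal rectangles into three classes. There are at most $B(K)$ possibilities for those with $v\le K$, and by transposition at most $B(K)$ for those with $r\le K$. The others have both sides in $\Gamma\cap(K,N/K]$, a set of size $O(K\log(2+N/K^2))$. They are determined by the set of their widths and the set of their heights, since the height decreases as the width increases. This gives the bound. The diagrams can be generated by adding one rectangle at a time, with overhead polynomial in $N$.
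\HB

If the counts are written in binary, this family is too large, because the articles may occupy as many as $n$ different scales. We show that, after a small change to the outcome, only $O(K^3\log n)$ heights matter, and that they can be read off from $x$.

\begin{lemma}\label{lem:binary}
In time $n^{O(K\log K)}(\log N)^{O(1)}$ one can list profiles such that, for every outcome $y$ of $x$, there are an outcome $y'$ with $|y'|\ge|y|$ and a listed $t$ with
\[
y\preceq_{K/(K-1)}y'\qquad\text{and}\qquad t\preceq_1y'\preceq_{(1+1/K)^2}t.
\]
\end{lemma}

\noindent\emph{Proof}.
Let $\psi_v(s)=\min\{1,s/v\}$. We proceed in four steps.
\begin{enumerate}
\item \emph{Trimming the groups.}
Consider a group of $y$ with sum $s$ and members $a_1\le a_2\le\cdots$. Let $p$ be least with $a_1+\dots+a_p>s/K$, and split off $a_1,\dots,a_{p-1}$ as singletons. Doing this in every group gives $y'$. Each group keeps at least a fraction $1-1/K$ of its sum, so $y\preceq_{K/(K-1)}y'$.

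Since $\psi_v(a)/a$ is nonincreasing, $a_1,\dots,a_p$ contribute at least a fraction $1/K$ of $\sum_i\psi_v(a_i)$. The rest of the group contains $a_p$, and $\psi_v$ is nondecreasing. Summing over the groups,
\begin{equation}\label{eq:trim}
\psi_v[y']\ge\psi_v[x]/K\qquad\text{for all }v>0.
\end{equation}

\item \emph{The busy heights.}
Put $\eta=1/(4K^2)$ and $c(v)=\lfloor\log_{1+\eta}\psi_v[x]\rfloor$. This is a nonincreasing function of $v$. Call $g\in\Gamma\cap[1,N]$ \emph{busy} if $c(g)>c(4g)$.

On $[1,4N]$ we have $1/4\le\psi_v[x]\le n$, so $c$ ranges over an interval of $O(K^2\log n)$ integers. For each integer $k$, the grid points with $c(g)\ge k>c(4g)$ lie within a factor $4$ of each other, so there are $O(K)$ of them. Hence there are $O(K^3\log n)$ busy points. The largest grid point $g\le N$ is busy, because $\psi_g[x]\ge1$ and $\psi_{4g}[x]\le1/2$.

\item \emph{Rounding up to a busy height loses few articles.}
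Let $R(v)$ be the number of entries of $y'$ that are at least $v$. For $\alpha\in\Gamma\cap[1,N]$, let $\beta$ be the least busy point with $\beta\ge\alpha$. We claim that
\begin{equation}\label{eq:busy}
R(\alpha)\le(1+1/K)R(\beta).
\end{equation}
Assume $\beta>\alpha$. The function $c$ is constant on $[g,4g]$ for each grid point $g\in[\alpha,\beta)$. These intervals overlap and cover $[\alpha,2\beta]$, so $c(\alpha)=c(2\beta)$. Further, $(\psi_\alpha(s)-\psi_{2\beta}(s))/s$ is nonincreasing. So by \eqref{eq:sub} and \eqref{eq:trim},
\[
\psi_\alpha[y']-\psi_{2\beta}[y']\le\psi_\alpha[x]-\psi_{2\beta}[x]\le\eta\,\psi_{2\beta}[x]\le\frac{\psi_{2\beta}[y']}{4K}.
\]
Let $E$ be the contribution to $\psi_\alpha[y']$ of the entries smaller than $\beta$. They contribute at most $E/2$ to $\psi_{2\beta}[y']$. Therefore $E/2\le(R(\beta)+E/2)/(4K)$, which gives $E\le R(\beta)/K$. Since $R(\alpha)\le R(\beta)+E$, the claim follows.

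\item \emph{The list.}
List all unions of rectangles $(r,\beta)$ with $r\in\Gamma\cap[1,n]$ and $\beta$ busy. For some $a=O(K\log n)$ there are at most $a$ widths and $K^2a$ heights. So the list has length at most $\binom{a+K^2a}{a}=n^{O(K\log K)}$.

For each $i\le|y'|$, round $y'_i$ down to a grid point $\alpha$, take $\beta$ as above, and round $R(\beta)$ down to a grid point $r$. This is possible since \eqref{eq:busy} gives $R(\beta)\ge i/(1+1/K)>0$. The rectangle $(r,\beta)$ lies in $D(y')$, and after stretching by $(1+1/K)^2$ it contains the rectangle $(i,y'_i)$. The union of these rectangles is the required $D(t)$.
\HB
\end{enumerate}

To finish, take the family of targets with the better time bound, and apply Lemma~\ref{lem:reach} to each member with at most $n$ entries. For every outcome $y$, one of the resulting outcomes $z$ has $|z|\ge|y|$ and $y\preceq_\lambda z$, where
\[
\ln\lambda\le\frac1{K-1}+\frac2K+\frac4{K-4}\le\frac9K\le\ln(1+\eps).
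\]
For a stable index and a given $\delta$, choose $\eps$ so that $1+\eps$ is at most the $\lambda$ in the definition of stability, and return the listed outcome with the highest index.
\HB

\bigskip\noindent
\textbf{Proof of Theorem~\ref{thm:two}}.
An index sees only the merged profile. So both $u$ and $w$ have to be written into that profile, in such a way that the manipulator can choose $w$ freely but cannot alter $u$. The encoding must also survive a slight stretching.

We use Justesen's codes~\cite{Jus}. After padding with zeros and passing to subcodes, they give a rational constant $\kappa\in(0,1]$ and, for every $M\ge1$, an injective linear map $C:\{0,1\}^{\lceil\kappa M\rceil}\to\{0,1\}^M$, constructible in time polynomial in $M$, such that distinct codewords differ in at least $\kappa M$ positions. Put $\gamma=\kappa/25$.

\paragraph{The patterns.}
Let $K\ge2$ be a power of two and let $L\ge2$ be even. Put
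\[
M=KL/4,\qquad m=\lceil\kappa M\rceil,\qquad N_{K,L}=4K^28^L(1+1/K).
\]
For $1\le j\le L$ and $0\le i<K$, the \emph{cell} $(j,i)$ consists of $4^{L-j}$ articles with $(K+i)8^j$ citations each. To \emph{raise} the cell is to add $8^j$ citations to each of them. This changes the diagram only at heights in
\[
I_{j,i}=\big((K+i)8^j,\,(K+i+1)8^j\big],
\]
and these intervals are disjoint.

For even $i$, the cells $(j,i)$ and $(j,i+1)$ form a \emph{pair}. There are $M$ pairs with $j$ odd and $M$ with $j$ even. Given $\sigma,\tau\in\{0,1\}^M$, let $T(\sigma,\tau)$ contain one cell from each pair, selected by $\sigma$ for odd $j$ and by $\tau$ for even $j$. When these cells are raised, the cells have
\[
\sum_{j=1}^L\tfrac32K^24^{L-j}8^j<3K^28^L
\]
citations in all, whatever $\sigma$ and $\tau$ are. Let the \emph{top article} have the number of citations that brings this total up to $N_{K,L}$. This number exceeds $2K8^L$.

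For any set $T$ of cells, the \emph{pattern} $p(T)$ consists of the top article and all cells, with those in $T$ raised. Its diagram is the union of $D(p(\varnothing))$ and the diagrams $D(p(\{c\}))$, $c\in T$. Call $T$ \emph{accepted} if it meets every pair, and at least one of the following holds:
\begin{itemize}
\item[(i)] $T$ contains both cells of at least $\kappa M$ pairs;
\item[(ii)] $T\supseteq T(C(u),C(w))$ for some $(u,w)\in W$ with $u,w\in\{0,1\}^m$.
\end{itemize}
Supersets of accepted sets are accepted. Acceptance can be decided in polynomial time with at most one test of $W$. Indeed, if $T$ meets every pair and (i) fails, then $T$ prescribes all but fewer than $\kappa M$ positions of both codewords. So there is at most one candidate $(u,w)$, and Gaussian elimination finds it. Clause (i) is the familiar slice-function device from monotone complexity.

\paragraph{The index.}
Let $\rho_{K,L}(z)$ be the least $\lambda\ge1$ such that $p(T)\preceq_\lambda z$ for some accepted $T$. Define
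\[
f_W(z)=\max\Big\{\sum z,\ \ \sup_{K,L}\frac{(1+\gamma/K)N_{K,L}}{\rho_{K,L}(z)^4}\Big\}.
\]

\begin{lemma}\label{lem:index}
The index $f_W$ has degree $4$. For each $z$, at most one term of the supremum exceeds $\sum z$, and if $\sum z=N_{K,L}$, it can only be the term $(K,L)$. One can compute $f_W(z)$ in polynomial time, with $O(m)$ tests of $W$ on words of each length $m$.
\end{lemma}

\noindent\emph{Proof}.
If $y\preceq_\lambda z$, then $\sum y\le\lambda^2\sum z$ and $\rho_{K,L}(z)\le\lambda\rho_{K,L}(y)$. This gives the degree.

An accepted pattern has at least $N_{K,L}$ citations, so $\rho_{K,L}(z)^2\ge\max\{1,N_{K,L}/\sum z\}$. Hence the term $(K,L)$ exceeds $\sum z$ only if
\begin{equation}\label{eq:window}
\frac{N_{K,L}}{1+\gamma/K}<\sum z<(1+\gamma/K)N_{K,L}.
\end{equation}
Take $(K,L)\ne(K',L')$ with $K\le K'$. If the powers of two $K^28^L$ and $K'^28^{L'}$ differ, then $N_{K,L}$ and $N_{K',L'}$ differ by a factor of at least $4/3$. Otherwise $K'\ge2K$, and they differ by a factor of at least $1+1/(3K)$. Both factors exceed $(1+\gamma/K)^2$, so the ranges \eqref{eq:window} are disjoint.

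If the term $(K,L)$ exceeds $\sum z$, then \eqref{eq:window} also gives $\rho_{K,L}(z)<2$, and so $K4^{L-1}\le2|z|$. Thus we need to evaluate at most one term, and its patterns have polynomial size. A rectangle $(r,v)$ lies in $\lambda D(z)$ exactly when $\lambda\ge\min_{i\le|z|}\max\{r/i,v/z_i\}$. So we can compute, for each pattern, the least $\lambda$ for which it fits. Put
\[
T_\lambda(z)=\{c: p(\{c\})\preceq_\lambda z\}.
\]
Then $\rho_{K,L}(z)$ is the least $\lambda\ge1$ for which $T_\lambda(z)$ is accepted, and there are at most $KL=O(m)$ values to try.
\HB

\paragraph{The profiles.}
Take $\eps_0\le\gamma/2$. Given $\eps$ and $N$, let $K$ be the largest power of two with $K\le\gamma/\eps$. Let $L$ be the largest even number with $6K^28^L\le N$. We have $L\ge2$, since $384K^2\le\eps^{-2}\le N$. Then $N_{K,L}\le N$ and $m=\Theta(\eps^{-1}\log(2+\eps^2N))$.

The profile $x(u)$ contains the top article and the cells with odd $j$, raised as selected by $C(u)$. In place of each pair $(j,i),(j,i+1)$ with even $j$, it contains $4^{L-j}$ articles of each of the four sizes
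\[
(K/2+i)8^j,\quad(K/2+i+1)8^j,\qquad(K/2)8^j,\quad(K/2+1)8^j.
\]
The first two sizes can be matched with the last two in two ways. Merging accordingly produces the pair with either one of its cells raised. So $p(T(C(u),\tau))$ is an outcome of $x(u)$ for every $\tau$, and $\sum x(u)=N_{K,L}$.

The second largest entry of $x(u)$ is $(3K/2-1)8^L$, while that of any pattern is at least $(2K-1)8^L$. Hence $\rho_{K,L}(x(u))\ge4/3$, and Lemma~\ref{lem:index} gives $f_W(x(u))=N_{K,L}$. If $w$ is a witness for $u$, then the outcome $p(T(C(u),C(w)))$ has index at least $(1+\gamma/K)N_{K,L}\ge(1+\eps)N_{K,L}$. This proves (a).

For (b) we must rule out all other ways of merging. Call a cell \emph{wrong} if $j$ is odd and $C(u)$ does not select it.

\begin{lemma}\label{lem:rigid}
Let $z$ be an outcome of $x(u)$. Suppose that $T$ meets every pair and $p(T)\preceq_\lambda z$, where $\lambda^2\le1+\gamma/K$. Let $e$ be the number of wrong cells in $T$, and $e'$ the number of pairs with even $j$ that are contained in $T$. Then $e+e'<\kappa M$.
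\end{lemma}

\noindent\emph{Proof}.
Put $a_j=K8^j$, so that the intervals $I_{j,i}$ tile $(a_j,2a_j]$. Define a continuous function $\varphi$ from left to right as follows.
\begin{itemize}
\item On $[0,a_1]$, $\varphi(s)=s/2$.
\item On $I_{j,i}$, the slope is $2^{-j}$ if $j$ is even, $2^{-j-1}$ if $(j,i)$ is wrong, and $0$ otherwise.
\item On $[2a_j,a_{j+1}]$ with $j<L$, $\varphi(s)=\max\{\varphi(2a_j),s/2^{j+1}\}$.
\item On $[2a_L,\infty)$, $\varphi$ is constant.
\end{itemize}
By induction, $\varphi(a_j)=a_j/2^j\le\varphi(2a_j)\le2a_j/2^j$, so these pieces fit together. For even $j$ we get $\varphi(s)=s/2^j$ on all of $[a_j/2,2a_j]$. For odd $j$ we have $\varphi(s)/s\ge2^{-j-1}$ on $[a_j,2a_j]$. So the slope always lies between $0$ and $\varphi(s)/s$. Thus $\varphi$ is nondecreasing and $\varphi(s)/s$ is nonincreasing. Together with \eqref{eq:sub}, this yields
\begin{equation}\label{eq:weight}
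\varphi[p(T)]\le\int_0^\infty\varphi\big(\lambda z_{\lceil r/\lambda\rceil}\big)\,dr\le\lambda^2\varphi[z]\le(1+\gamma/K)\,\varphi[x(u)].
\end{equation}

Put $\omega=4^L$. Raising a cell increases $\varphi[\cdot]$ by $4^{L-j}8^j$ times the slope on $I_{j,i}$. This is $\omega$ for even $j$, $\omega/2$ for a wrong cell, and $0$ otherwise. The merges that turn $x(u)$ into $p(T(C(u),\tau))$ take place inside intervals on which $\varphi(s)=s/2^j$, so they preserve $\varphi[\cdot]$. Therefore
\[
\varphi[x(u)]=\varphi[p(\varnothing)]+M\omega,\qquad
\varphi[p(T)]=\varphi[p(\varnothing)]+(M+e'+e/2)\omega.
\]
In any pattern, the cells with a given $j$ contribute at most $K4^{L-j}\cdot2K4^j=2K^2\omega$, and the top article contributes at most $2K\omega$. So $\varphi[x(u)]\le3K^2L\omega=12KM\omega$. Now \eqref{eq:weight} gives $e'+e/2\le12\gamma M$, whence $e+e'\le24\gamma M<\kappa M$.
\HB

Let $z$ be an outcome of $x(u)$ with $f_W(z)>N_{K,L}$. By Lemma~\ref{lem:index}, $\rho_{K,L}(z)^4<1+\gamma/K$. Put $\lambda=1+\gamma/(4K)$. Then $\lambda\ge\rho_{K,L}(z)$, so $T=T_\lambda(z)$ is accepted, and Lemma~\ref{lem:rigid} applies to it. At most $e+e'<\kappa M$ pairs are contained in $T$, so (i) fails. Hence $T\supseteq T(C(u'),C(w))$ for some $(u',w)\in W$, which Gaussian elimination recovers. The codewords $C(u')$ and $C(u)$ differ in at most $e<\kappa M$ positions, so $u'=u$. This proves (b).

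For (c), let $W=\{(0^m,w)\}$ with $w$ uniformly random, and run the algorithm on $x(0^m)$ with the index $f_W$. By Lemma~\ref{lem:index}, $q$ evaluations on arbitrary profiles can be answered with $O(qm)$ tests of the form `is $w=w'$?'. By (b), a successful run reveals $w$. So the success probability is at most $(O(qm)+1)2^{-m}$. For small enough $\eps_0$, this forces $q\ge2^{\Omega(m)}$.
\HB

\bigskip\noindent
\textbf{Proof of Theorem~\ref{thm:three}}.
Let there be $n$ articles, whose union has size $U$. The algorithm tries every nonincreasing sequence $v_{13},\dots,v_h$ of powers of two in $[1,U]$ with $2^h\le n$, including the empty sequence. There are at most $2nU$ of them. The sequence \emph{belonging to} an outcome $y$ is obtained by rounding $y_{2^k}$ down to a power of two, for all $k\ge13$ with $2^k\le|y|$.

Fix a sequence. Call $k$ \emph{easy} if at least $2^{k-2}$ articles have size at least $v_k$. For each other $k$, create $2^{k-2}$ \emph{bins} $b$ with demand $v(b)=v_k$. We look for numbers $\xi_{A,b}\ge0$, equal to zero unless $|A|<v(b)$, such that
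\[
\sum_b\xi_{A,b}\le1\quad\text{for each article }A,\qquad
\sum_c\min\Big\{1,\sum_{A\ni c}\xi_{A,b}\Big\}\ge v(b)\quad\text{for each bin }b.
\]
Here $c$ ranges over the citing articles. This is a linear program. It is feasible if the sequence belongs to an outcome $y$. Indeed, if $k$ is not easy, then at least $2^{k-2}$ of the groups with ranks in $(2^{k-1},2^k]$ contain only articles of size less than $v_k$, and these groups can fill the bins.

Given a solution, place the articles independently. An article $A$ joins one common group with probability $1/3$, joins bin $b$ with probability $\xi_{A,b}/3$, and otherwise stays single. Let $z$ be the outcome. The standard inequalities used below can be found in~\cite{BLM}.

Let $X$ be the count of a bin with demand $v$. Since $1-e^{-s/3}\ge\min\{1,s\}/4$ for $s\ge0$, we have $\mathbb EX\ge v/4$. Removing one article from the bin lowers $X$ by at most $v$, and these decreases sum to at most $X$. So the Efron--Stein inequality gives $\operatorname{Var}X\le v\,\mathbb EX\le4(\mathbb EX)^2$. By the Paley--Zygmund inequality, $X\ge v/8$ with probability at least $1/20$. Call this a \emph{success}. Given the content of one bin, the probability that another bin succeeds is a nonincreasing function of that content. Hence, by Harris's inequality, the successes of distinct bins have nonpositive covariance.

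For an easy $k$, fix $2^{k-2}$ articles of size at least $v_k$, and count a success for each one that stays single. These events are independent and have probability at least $1/3$. In both cases the number $Y_k$ of successes satisfies $\mathbb EY_k\ge2^k/80$ and $\operatorname{Var}Y_k\le\mathbb EY_k$. By Chebyshev's inequality, $Y_k<2^k/160$ has probability at most $320/2^k$. The sum of these bounds over $k\ge13$ is less than $1/10$.

The count of the common group is at most $U$ and has mean at least $U/3$, so it is at least $U/6$ with probability at least $1/5$. Therefore, with probability at least $1/10$, $D(z)$ contains the rectangle $(1,U/6)$ and all rectangles $(2^k/160,v_k/8)$. Repeat the experiment $O(\log(2nU))$ times per sequence. With probability at least $1/2$, we then obtain such a $z$ for every feasible sequence.

Let $y$ be an outcome, and let $z$ be obtained in this way from its sequence. We have $y_i\le U$ for $i<2^{13}$, and $y_i<2v_k$ for $2^k\le i<2^{k+1}$ with $k\ge13$ and $i\le|y|$. So $y\preceq_\Lambda z$ with $\Lambda=2^{13}$.

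For the hardness claim, take $f(z)=\max\{z_2,z_1/2\}$. If $y\preceq_\lambda z$, then $y_1\le\lambda z_1$. Moreover, $y_2\le\lambda z_2$ when $\lambda<2$, and $y_2\le\lambda^2z_1/2$ when $\lambda\ge2$. So $f$ has degree $2$.

H{\aa}stad~\cite{Has} proved the following for every $\eta>0$. Given $U$ sets of size four, it is $\mathsf{NP}$-hard to distinguish the case where some bipartition of the ground set splits all of them from the case where every bipartition splits at most $(7/8+\eta)U$. Regard the elements as articles, each cited by the sets containing it. In the first case, some outcome has $f(z)=U$. In the second case, at most $(7/8+\eta)U$ sets meet both of two disjoint groups. So every outcome has $z_1+z_2\le(15/8+\eta)U$, and hence $f(z)\le(15/16+\eta/2)U$.
\HB

\end{document}
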